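# A Short Proof of the Target Inclusion Certificate for Causal Structure-guided Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Structure-guided Distributionally Robust Optimization (CS-DRO), due to Kim, Choi and Chae, trains a classifier against all distributions that are close to the sample in both transport cost and structural signature. Its main theorem asserts that this uncertainty set misses the unseen target with exponentially small probability. We give a self-contained proof of about one page, with explicit constants. One convexity inequality controls both constraints, and one partition supplies the transport plan. The statement itself needs a correction: if changing a label has literally infinite cost, it is false for every source with at least two classes of positive probability. We prove the full bound, at every sample size, for every finite label cost. For infinite label cost, we prove it conditionally on the necessary event that the label frequencies match, and unconditionally for the target reweighted to the observed frequencies.

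**CCS Concepts:** Computing methodologies → Machine learning; Mathematics of computing → Probability and statistics.

**Keywords:** Domain generalization, Distributionally robust optimization, Wasserstein distance, Concentration inequalities

## 1 Introduction

A model trained on source domains is often deployed on a different target domain. Distributionally robust optimization (DRO) prepares for this by minimizing the largest risk over an uncertainty set. Whenever the target belongs to that set, the training objective bounds the target risk.

Kim, Choi and Chae [6] build such a set $\mathcal Q_{W_G,D_G}(\hat P_n)$ around the empirical distribution, using one geometric and one structural constraint. Their main result [6, Theorem 4.7] is the certificate

$$
\mathbb P\big(P^T\in\mathcal Q_{W_G,D_G}(\hat P_n)\big)\ \ge\ 1-\mathrm C(\Delta_\rho)\,e^{-n\,\mathrm a(\Delta_\rho)}-e^{-n\,\mathrm b(\Delta_\kappa)}. \tag{1}
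$$

Here $P^T$ is the target, and $\Delta_\rho,\Delta_\kappa$ are the margins left in the two constraints. The prefactor $\mathrm C$ is of covering-number type, and the positive rates $\mathrm a,\mathrm b$ depend on diameter and boundedness parameters.

The standard route to such a bound treats the two constraints with separate tools. The geometric term uses a quantitative Sanov theorem [2], or an estimate of the expected Wasserstein distance followed by concentration around it [11]. The structural term needs a further inequality for vector averages. The gluing lemma of optimal transport then passes from the source to the target.

We show that less is needed. The sample only has to approximate the source on two kinds of averages: the masses of the unions of cells of one partition, and the structural signature. Convexity of $s\mapsto\cosh\sqrt s$ controls both. Moving surplus mass between cells then couples the sample directly to the target. We invoke no concentration theorem or optimal-transport theorem. The underlying devices are classical and are credited in Section 5.

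The argument also exposes a problem with the statement. The constants in (1) refer to a diameter, but the cost printed in [6, Eq. (9)] is infinite between labels. With that cost, (1) is false (Proposition 4.7). We therefore prove (1) for all finite label costs (Theorem 4.5), and give two valid forms of it for the infinite cost (Theorem 4.8).

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal V=\mathcal Z\times\mathcal Y$, where $\mathcal Z\subset\mathbb R^d$ is the representation space and $\mathcal Y$ is a finite label set. The source $P$ and target $P^T$ are Borel probability measures on $\mathcal V$. The samples $v_i=(z_i,y_i)$, $1\le i\le n$, are i.i.d. from $P$, with empirical distribution $\hat P_n$. We write $p_y$ and $\hat p_y$ for the masses of label $y$ under $P$ and $\hat P_n$.

The representation, the weighted adjacency matrix $G\in\mathbb R^{(d+1)\times(d+1)}$, its sigmoid mask $G_Y\in(0,1)^d$, and the label encoding $\Gamma:\mathcal Y\to\mathbb R$ are fixed.

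### 2.2 The Uncertainty Set

For a label cost $\lambda\in[0,\infty]$, with $\infty\cdot0=0$, put

$$
c_G(v,v')=\|G_Y\odot(z-z')\|_2^2+\lambda\,\mathbb I(y\ne y'),\qquad
W_G(Q,Q')=\inf_{\pi\in\Pi(Q,Q')}\big(\mathbb E_\pi c_G\big)^{1/2},
$$

where $\Pi(Q,Q')$ is the set of couplings. The function $\sqrt{c_G}$ satisfies the triangle inequality, being the Euclidean combination of two pseudometrics, one of them possibly infinite.

Let $\tilde v=(z,\Gamma(y))$. The structural signature $M_G(Q)$ is the gradient of $\mathbb E_Q\|\tilde v-(G\odot A)^\top\tilde v\|_2^2$ with respect to $A$ at the all-ones matrix. Differentiating this quadratic shows that the signature is an ordinary mean:

$$
M_G(Q)=\mathbb E_Q[m(v)],\qquad m(v)=-2\,G\odot\big(\tilde v\,(\tilde v-G^\top\tilde v)^\top\big). \tag{2}
$$

With $D_G(Q,Q')=\|M_G(Q)-M_G(Q')\|_F$, the uncertainty set of [6] is

$$
\mathcal Q_{W_G,D_G}(\hat P_n)=\{Q:\ W_G(\hat P_n,Q)\le\rho,\ \ D_G(\hat P_n,Q)\le\kappa\}.
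$$

## 3 Method

By (2), the structural constraint concerns a single average. This section introduces the finitely many averages that handle the geometric constraint.

### 3.1 A Single Partition

**Definition 3.1 (Cells).** Given $\Delta_\rho>0$, let $A_1,\dots,A_N$ be a Borel partition of $\mathcal V$ with as few cells as possible such that $c_G\le\Delta_\rho^2$ within each cell.

Thus $N$ is a covering number for the $c_G$-geometry, and it is finite when $\mathcal Z$ is compact. If $\lambda=\infty$, each cell carries a single label.

### 3.2 Comparing Distributions on Cells

**Definition 3.2 (Cell discrepancy).** With $S$ ranging over all unions of cells, set

$$
\tau(Q,Q')=\max_S|Q(S)-Q'(S)|=\sum_{j=1}^N\big(Q(A_j)-Q'(A_j)\big)_+ .
$$

The expressions agree because the maximum is attained by the union of the cells on which $Q$ exceeds $Q'$. The first expression suits a union bound. The second is the mass that must change cells when $Q$ is transported to $Q'$.

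## 4 Theoretical Analysis

We state the two ingredients, then the certificate, and finally the results for infinite label cost.

### 4.1 Concentration and Coupling

**Assumption 4.1 (Compactness).** The set $\mathcal Z$ is compact.

We may therefore fix $L,B>0$ such that every *finite* value of $c_G$ is at most $L^2$, and $\|m(v)-m(v')\|_F\le B$ for all $v,v'\in\mathcal V$.

**Proposition 4.2 (Bounded averages).** *Let $X_1,\dots,X_n$ be independent random vectors in a Euclidean space, each taking values in a set of diameter at most $D$, where $D>0$. For $t>0$,*

$$
\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^n(X_i-\mathbb EX_i)\Big\|>t\Big)\le 2e^{-nt^2/(2D^2)}.
$$

This is the Euclidean case of an inequality of Pinelis [8]. Section A.1 proves it directly.

**Proposition 4.3 (Changing the center).** *Let $Q,Q',T$ be distributions on $\mathcal V$. If $\lambda<\infty$, or if $Q$ and $Q'$ have the same label marginal, then*

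$$
W_G(Q',T)\le W_G(Q,T)+\sqrt{\Delta_\rho^2+L^2\,\tau(Q,Q')}.
$$

The coupling is constructed in Section A.2.

### 4.2 Certified Generalization

**Assumption 4.4 (Bounded shift).** For some finite $\rho_0,\kappa_0\ge0$, we have $W_G(P,P^T)\le\rho_0$ and $D_G(P,P^T)\le\kappa_0$.

Lowering $\lambda$ can only lower $W_G$, so the hypotheses of [6] imply ours for every $\lambda$. Their regularity and Slater assumptions are not needed.

For $\rho>\rho_0$ and $\kappa>\kappa_0$, define

$$
\Delta_\rho=\frac{\rho-\rho_0}{2},\qquad \Delta_\kappa=\frac{\kappa-\kappa_0}{2},\qquad
\alpha=\frac{9\Delta_\rho^4}{2L^4},\qquad \beta=\frac{\Delta_\kappa^2}{B^2}.
$$

**Theorem 4.5 (Target inclusion certificate).** *Under Assumptions 4.1 and 4.4, let $\lambda<\infty$. For every $n\ge1$,*

$$
\mathbb P\big(P^T\in\mathcal Q_{W_G,D_G}(\hat P_n)\big)\ \ge\ 1-2^Ne^{-n\alpha}-2e^{-2n\beta}. \tag{3}
$$

*Consequently, (1) holds for every $n\ge1$ with*

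$$
\mathrm C(\Delta_\rho)=2^N,\qquad \mathrm a(\Delta_\rho)=\min\{\alpha,1\},\qquad \mathrm b(\Delta_\kappa)=\beta e^{-1/\beta}. \tag{4}
$$

*For $n\ge1/\beta$, it also holds with $\mathrm C=2^N$, $\mathrm a=\alpha$ and $\mathrm b=\beta$.*

The proof is in Section A.3. Each rate depends only on its own margin and on $L$ or $B$. The covering number appears only in the prefactor.

On the inclusion event, the target is one of the distributions in the worst-case risk. Hence, with at least the probability in (3), all classifiers $w$ satisfy

$$
\mathbb E_{P^T}[\ell(w(z),y)]\ \le\ R_n(w):=\sup_{Q\in\mathcal Q_{W_G,D_G}(\hat P_n)}\mathbb E_Q[\ell(w(z),y)]
$$

for any nonnegative measurable loss $\ell$. This recovers [6, Eqs. (25)–(26)].

*Remark 4.6 (The $G_Y$-aligned subspace).* Suppose $\mathcal Z\subset[-R,R]^d$, and let $I$ be a set of $k\ge1$ coordinates with $4R^2\sum_{j\notin I}G_{Y,j}^2\le\Delta_\rho^2/2$. Separate the labels, and cut each coordinate in $I$ into intervals of weighted length at most $\Delta_\rho/\sqrt{2k}$. The cost within each resulting cell is at most $\Delta_\rho^2$, so

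$$
N\le|\mathcal Y|\prod_{j\in I}\Big\lceil 2R\sqrt{2k}\;G_{Y,j}/\Delta_\rho\Big\rceil .
$$

The prefactor is thus governed by the coordinates that the mask emphasizes, as asserted in [6].

### 4.3 Infinite Label Cost

**Proposition 4.7 (Failure of the literal statement).** *Let $\lambda=\infty$, let Assumption 4.4 hold, and suppose $0<p_y<1$ for some label $y$. Then the inclusion probability is zero for at least one of any two consecutive sample sizes. In particular, no finite $\mathrm C$ and positive $\mathrm a,\mathrm b$ make (1) true for all large $n$.*

The proof, in Section B.1, shows that inclusion requires $\hat p=p$. The next theorem shows that this is the only obstruction. Define the target with the observed label frequencies by

$$
\tilde P^T=\sum_{y:\,p_y>0}\hat p_y\,P^T(\cdot\mid y).
$$

**Theorem 4.8 (Certificates for infinite label cost).** *Under Assumptions 4.1 and 4.4, let $\lambda=\infty$.*

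1. *If $\mathbb P(\hat p=p)>0$, all conclusions of Theorem 4.5 hold conditionally on $\hat p=p$.*
2. *For every $n\ge1$, they hold unconditionally with $\tilde P^T$ in place of $P^T$, and with $(3L,2B)$ in place of $(L,B)$ in the definitions of $\alpha,\beta$.*

The proof is in Section B.2. When $P$ has a single label, the conditioning in part 1 is vacuous. This settles the one case not covered by Proposition 4.7.

Part 2 uses exactly the uncertainty set and sampling model of [6]. On its event, every classifier with loss in $[0,\bar\ell]$ has target risk at most

$$
R_n(w)+\bar\ell\sum_y(p_y-\hat p_y)_+ ,
$$

since the last sum is the total variation distance between $P^T$ and $\tilde P^T$.

## 5 Related Work

### 5.1 Concentration of Empirical Measures

Two lines of work are relevant. (i) Entropy methods: Bolley, Guillin and Villani [2] cover a space of probability measures and apply a Sanov-type estimate. Boissard [1] simplifies the $W_1$ case by tensorizing transport inequalities and covering the Lipschitz functions. (ii) Partition methods: Weed and Bach [11] bound the expected transport cost using nested partitions, then prove concentration around the mean. Dedecker, Fischer and Michel [3] combine such partitions with a sharp Rosenthal inequality. These works obtain rates for shrinking radii that we do not attempt to match, since (1) fixes the margins.

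Our proof is closest to the second line. Proposition 4.3 is a one-level version of the coupling in [11, Proposition 1], attached directly to a source–target coupling. The union bound over sets of cells is the device behind the Bretagnolle–Huber–Carol inequality (see [9]). Dimension-free bounds such as Proposition 4.2 are due to Kallenberg and Sztencel [5] and Pinelis [8]. We take the potential $\cosh\|\cdot\|$ from [8] and estimate it by Hoeffding's chord argument [4], applied to the squared norm. The simplification lies in using this one estimate for both constraints, with no expected-distance bound, bounded-differences inequality, entropy or duality.

### 5.2 Distributionally Robust Optimization

The certificate (1) is due to Kim, Choi and Chae [6]. Their proof is in a separate supplement that we were unable to consult, so we do not know how it treats the label cost. Our correction concerns the statement in the article, and our comparison of proofs is with the methods above.

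Liu et al. [7] earlier proved a certificate with a covering-number prefactor for a Wasserstein–Kullback–Leibler uncertainty set. They use a large finite label cost for classification. Wang, Nguyen and Hanasusanto [10] point out, in fair classification, that infinite label costs freeze the label marginal and that a frozen marginal invalidates finite-sample guarantees. Their remedy uses class-conditional balls and relaxes the marginal. Proposition 4.7 applies their observation to CS-DRO, while Theorem 4.8 leaves the uncertainty set unchanged.

## 6 Examples

### 6.1 Label Frequencies

Let $z$ be uniform on $\{-1,1\}$, let the label be its sign, and take $P^T=P$. There is no domain shift, so $\rho_0=\kappa_0=0$. For odd $n$, the sample cannot be balanced. With $\lambda=\infty$, it follows that $W_G(\hat P_n,P^T)=\infty$, and inclusion fails at every finite radius.

### 6.2 Small Structural Margins

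The rate $\mathrm b$ in (4) is much smaller than the rate in (3). A loss of this kind is forced by the unit prefactor in (1), if that bound is to hold for all $n$ with constants independent of $P$.

Take $\mathcal Z=\{0,1\}$, one label encoded by $0$, and one edge from $z$ to the label, of weight $1$. The only nonzero entry of $m$ is $2z^2$. Let $P=P^T$ give mass $1/(2n)$ to $z=1$. Every sample of size $n$ then has $D_G(P,\hat P_n)\ge1/n$, so inclusion is impossible for $\kappa=1/(2n)$. With $\rho_0=\kappa_0=0$ and $\rho$ fixed, (1) forces

$$
1-e^{-n\,\mathrm b(1/(4n))}\le \mathrm C e^{-n\mathrm a}.
$$

Thus $\mathrm b(1/(4n))$ must be exponentially small in $n$. For numerical use, (3) is the better form.

## 7 Conclusion

The CS-DRO inclusion certificate follows from one inequality for bounded averages and one coupling on a finite partition. For every finite label cost, this gives the full bound with explicit constants, assuming only compactness and bounded shift. For infinite label cost the literal statement fails, and the same two ingredients restore it once label frequencies are accounted for.

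## Appendix

Section A contains the entire proof of the certificate. Section B treats the infinite label cost.

### Section A — Proof of the Certificate

**A.1 Proof of Proposition 4.2.** Rescale so that $D=1$. Let $\xi$ be a centered random vector with $\|\xi\|\le t$, and let $x$ be a fixed vector of norm $r>0$. Then $u=\langle x,\xi\rangle/(rt)$ is centered and lies in $[-1,1]$, and

$$
\|x+\xi\|^2\le r^2+t^2+2rtu=\tfrac{1+u}{2}(r+t)^2+\tfrac{1-u}{2}(r-t)^2 .
$$

The function $\cosh\sqrt s=\sum_k s^k/(2k)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations gives

$$
\mathbb E\cosh\|x+\xi\|\le\tfrac12\cosh(r+t)+\tfrac12\cosh(r-t)=\cosh\|x\|\,\cosh t .
$$

The resulting bound is immediate for $x=0$ as well. Apply it successively to the independent vectors $\xi_i=t(X_i-\mathbb EX_i)$ to obtain

$$
\mathbb E\cosh\Big\|\sum_i\xi_i\Big\|\le(\cosh t)^n\le e^{nt^2/2}.
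$$

On the event in the proposition, $\cosh\|\sum_i\xi_i\|\ge\frac12e^{nt^2}$. Markov's inequality finishes the proof. ∎

**A.2 Proof of Proposition 4.3.** Leave mass $\min\{Q(A_j),Q'(A_j)\}$ in each cell $A_j$. The remaining surpluses of $Q$ and its deficits both total $\tau=\tau(Q,Q')$, so we can distribute the surpluses to fill the deficits exactly. If $\lambda=\infty$, they balance within each label by hypothesis, and we distribute them label by label.

Let $r_{jk}$ be the mass assigned from $A_j$ to $A_k$. This matrix has row sums $Q(A_j)$, column sums $Q'(A_k)$, and off-diagonal sum $\tau$.

Draw $(V,U)$ from any coupling of $Q$ and $T$. If $V\in A_j$, choose $k$ with probability $r_{jk}/Q(A_j)$ and draw $V'$ from $Q'(\cdot\mid A_k)$. Then $V'\sim Q'$. The cost $c_G(V',V)$ is finite, hence at most $L^2$. It is at most $\Delta_\rho^2$ unless $k\ne j$, which has probability $\tau$. The triangle inequality for $\sqrt{c_G}$ and Minkowski's inequality give

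$$
W_G(Q',T)\le\big(\mathbb Ec_G(V',U)\big)^{1/2}\le\sqrt{\Delta_\rho^2+L^2\tau}+\big(\mathbb Ec_G(V,U)\big)^{1/2}.
$$

Take the infimum over the coupling of $Q$ and $T$. ∎

**A.3 Proof of Theorem 4.5.** Apply Proposition 4.2 with $D=1$ to $\mathbb I(v_i\in S)$, for one set $S$ from each of the $2^{N-1}$ complementary pairs of unions of cells. Apply it also with $D=B$ to $m(v_i)$. Outside an event of probability at most $2^Ne^{-n\alpha}+2e^{-2n\beta}$, we obtain

$$
\tau(P,\hat P_n)\le 3\Delta_\rho^2/L^2,\qquad D_G(P,\hat P_n)\le2\Delta_\kappa .
$$

Proposition 4.3 and the triangle inequality for the Frobenius norm then give

$$
W_G(\hat P_n,P^T)\le\rho_0+\sqrt{\Delta_\rho^2+3\Delta_\rho^2}=\rho,\qquad
D_G(\hat P_n,P^T)\le\kappa_0+2\Delta_\kappa=\kappa .
$$

This proves (3).

It remains to put the bound in the form (1). If $n\beta\ge1$, then $2e^{-2n\beta}\le e^{-n\beta}$. So (1) holds with rates $\alpha,\beta$, and hence with the smaller rates in (4). If $n\beta<1$, the constants in (4) satisfy

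$$
1-e^{-n\mathrm b}\le n\mathrm b\le e^{-1/\beta}\le e^{-n}\le\mathrm Ce^{-n\mathrm a},
$$

so the right side of (1) is nonpositive. ∎

### Section B — Proofs for Infinite Label Cost

When $\lambda=\infty$, a coupling of finite cost preserves labels almost surely. By Assumption 4.4, $P^T$ therefore has label marginal $p$. Labels with $p_y=0$ are almost surely never observed and are omitted below.

**B.1 Proof of Proposition 4.7.** Inclusion implies $W_G(\hat P_n,P^T)<\infty$, and hence $\hat p=p$. In particular, $np_y$ must be an integer. Since $0<p_y<1$, the numbers $np_y$ and $(n+1)p_y$ cannot both be integers. The right side of (1), however, tends to $1$. ∎

**B.2 Proof of Theorem 4.8.** *Part 1.* Condition on any label sequence with $\hat p=p$. The samples are then independent with laws $P(\cdot\mid y_i)$, and the average of these laws is $P$. Proposition 4.2 does not require identical laws, and Proposition 4.3 applies because the label marginals agree. The proof in Section A.3 therefore holds unchanged. Now average over these label sequences.

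*Part 2.* Put $\tau=\tau(P,\hat P_n)$ and $\tilde P=\sum_y\hat p_yP(\cdot\mid y)$. Every label class is a union of cells, so $\sum_y(\hat p_y-p_y)_+\le\tau$. It follows that $\tau(\tilde P,P)\le\tau$, and hence $\tau(\tilde P,\hat P_n)\le2\tau$.

A finite-cost coupling of $P$ and $P^T$ has the form $\sum_yp_y\pi_y$, where $\pi_y$ couples the two conditional laws at a cost in $[0,L^2]$. Replacing $p_y$ by $\hat p_y$ gives a coupling of $\tilde P$ and $\tilde P^T$, and raises the cost by at most $L^2\tau$. Thus $W_G(\tilde P,\tilde P^T)\le\rho_0+L\sqrt\tau$. Since $\tilde P$ and $\hat P_n$ have the same label marginal, Proposition 4.3 yields

$$
W_G(\hat P_n,\tilde P^T)\le\rho_0+L\sqrt\tau+\sqrt{\Delta_\rho^2+2L^2\tau}.
$$

If $\tau\le3\Delta_\rho^2/(3L)^2$, the right side is at most $\rho_0+(\sqrt{1/3}+\sqrt{5/3})\Delta_\rho<\rho$. By the union bound in Section A.3, this condition on $\tau$ fails with probability at most $2^Ne^{-n\alpha}$, where $\alpha$ is computed from $3L$.

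For the structural constraint, set $X_i=m(v_i)-M_G(P^T(\cdot\mid y_i))$. These matrices are i.i.d. with norm at most $B$, so their range has diameter at most $2B$. Moreover,

$$
\frac1n\sum_iX_i=M_G(\hat P_n)-M_G(\tilde P^T),\qquad \|\mathbb EX_i\|_F=D_G(P,P^T)\le\kappa_0 .
$$

Proposition 4.2 gives $D_G(\hat P_n,\tilde P^T)\le\kappa$ except with probability at most $2e^{-2n\beta}$, where $\beta$ is computed from $2B$. This proves (3) for $\tilde P^T$, and the last paragraph of Section A.3 gives (1). ∎
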